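# Triangulating the States of a Transducer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional learners name each state of their hypothesis by a few contexts, and use this name to test the rules in which the state occurs. We ask how many contexts are needed to name a state of a transducer. For functions the answer is two. This holds for all functions computed by two-way or streaming string transducers, whatever the number of states or registers. More generally, $r+1$ contexts suffice when each input has at most $r$ outputs, and $r$ do not, even for one-way transducers. It follows that Clark's transduction algorithm, which uses single contexts, does not have a finite kernel for every rational function, as had been conjectured. We also show that it is undecidable which rational functions have one. Finally, we show that with pairs of contexts the same scheme identifies every total two-way function from positive data.

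## 1 Introduction

A distributional learner decides in advance what its symbols mean. In the dual form of the approach, a symbol is a finite set of contexts and denotes whatever can occur in all of them. Each rule is then true or false independently of the others, and false rules can be discarded one at a time. Clark [1] describes a general algorithm of this kind. It identifies a target in the limit, in the sense of Gold [2], provided that the target has a finite *kernel*: a set of symbols whose true rules generate it.

The main parameter is the number $k$ of contexts in a symbol, since it appears in the exponent of the running time. For context-free languages several contexts may be needed to "triangulate" a non-terminal, and $k$ is fixed by stipulation [1, 3, 4]. For transductions, Clark uses $k=1$. He shows that this takes in more than the subsequential functions of the OSTIA algorithm [5], and conjectures that it takes in all rational functions [1, Section 10]. A later paper extends the approach to inversion transduction grammars [6].

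Here we ask what $k$ has to be for transducers. One would expect it to grow with the machine: there are more states to tell apart, and with more registers there are more ways for two outputs to coincide by accident. In fact it is bounded in terms of the number $r$ of outputs per input alone, and the best bound is exactly $r+1$. In particular, functions need pairs of contexts and never need triples.

The closest earlier results rest on canonical machines. Rational functions have canonical bimachines [7], and Boiret, Lemay and Niehren [8] learn them through a normal form with look-ahead. For the larger class of two-way, or *regular*, functions, Bojańczyk [9] gives a Myhill–Nerode theorem and a learning algorithm, assuming that each output letter is marked with the input position that produced it. See [10] for a recent account of what is known about canonical devices. Our kernels are not canonical, but their states are defined from input-output pairs alone, with no such marking.

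## 2 Representations

We write $\Sigma$ and $\Delta$ for the input and output alphabets, and $\lambda$ for the empty string. A transduction $T\subseteq\Sigma^*\times\Delta^*$ is *$r$-valued* if each input has at most $r$ outputs. We identify a function with its graph.

To cover operations such as copying and reversal, we let a state generate a tuple of output strings, as in a multiple context-free grammar [11]. Fix a dimension $d\ge 1$ and variables $z_1,\dots,z_d$. A *template* is a string of output letters and variables in which every variable occurs exactly once. An *operation* is a $d$-tuple of strings whose concatenation is a template.

If $\alpha$ is a string or a tuple, and $\tau$ is a $d$-tuple, then $\alpha\tau$ is obtained from $\alpha$ by substituting $\tau_i$ for each $z_i$. This product is associative. We use $\mathbf y$ for elements of $(\Delta^*)^d$, and $\boldsymbol\lambda$ for the tuple of empty strings.

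A *transducer of dimension $d$* has a start symbol $S$, finitely many states, and finitely many rules of the following kinds, where $u,w,x\in\Sigma^*$.

- **I** $\;S\to(u,c)\,q$, where $c$ is a template.
- **R** $\;p\to(w,\sigma)\,q$, where $\sigma$ is an operation.
- **L** $\;p\to(x,\mathbf y)$.

A derivation consists of an **I** rule, any number of **R** rules and an **L** rule, with matching states. It generates the pair
$$(u\,w_1\cdots w_n\,x,\;\; c\,\sigma^{(1)}\cdots\sigma^{(n)}\,\mathbf y).$$

When $d=1$ and all templates and operations have the form $vz_1$, these are the finite state transducers, which define the *rational* transductions. In general they are nondeterministic copyless streaming string transducers [12] that read from right to left. Requiring each variable to be used loses nothing, since a register that will be discarded can be guessed and kept empty. The functions that they define are exactly those of two-way transducers [12, 13].

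We now give the states a meaning. A *context* is a pair $(u,c)$ of an input string and a template. Given the target $T$, a context defines the residual
$$\mathbf D(u,c)=\{(x,\mathbf y)\mid (ux,\,c\,\mathbf y)\in T\}.$$
A primitive element is a non-empty finite set $p$ of contexts, and $\mathbf D(p)$ is the intersection of their residuals. If the states are primitive elements, then each rule makes an assertion about $T$.

- **I** is *valid* if $\mathbf D(q)\subseteq\mathbf D(u,c)$.
- **R** is *valid* if $(wx,\sigma\mathbf y)\in\mathbf D(p)$ whenever $(x,\mathbf y)\in\mathbf D(q)$.
- **L** is *valid* if $(x,\mathbf y)\in\mathbf D(p)$.

In the terminology of [1], our **R** rule is an *a priori* regular rule followed by a defeasible subset rule.

**Lemma 1.** *Suppose that all rules are valid. Then each state $p$ generates a subset of $\mathbf D(p)$, and the transducer generates a subset of $T$. If a partial derivation from $S$ reaches $p$ having produced the context $(u,c)$, then $\mathbf D(p)\subseteq\mathbf D(u,c)$.*

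*Proof.* Each claim follows by induction on the number of rules used. ∎

**Definition 1.** *$T$ has a $k$-kernel of dimension $d$ if it is generated by a transducer of dimension $d$ whose states are sets of at most $k$ contexts and whose rules are all valid.*

This is the analogue of the very weak finite context property, which Kanazawa and Yoshinaka [4] identify as the exact condition for the dual learner of context-free grammars to succeed. A finite kernel in the sense of [1, Section 10] is a special case of a 1-kernel of dimension 1.

**Example 1.** Let $\Sigma=\{a,\#\}$ and let $f(w)=b^n$, where $a^n$ is the longest suffix of $w$ without $\#$. Put
$$p=\{(\lambda,z_1),(a,z_1)\},\qquad q=\{(\lambda,z_1),(a,bz_1)\}.$$
Then $\mathbf D(p)$ is the restriction of $f$ to inputs containing $\#$, and $\mathbf D(q)=\{(a^n,b^n)\mid n\ge0\}$. The obvious two-state transducer deletes in $p$ and translates in $q$. All of its rules are valid, so $f$ has a 2-kernel. We shall see that it has no 1-kernel.

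Our main result says that this example is typical.

**Theorem 1.** *If an $r$-valued transduction is generated by a transducer $G$ of dimension $d$, then it has an $(r+1)$-kernel of dimension $d$. The rules can be chosen to use only labels of rules of $G$. In particular, every regular function has a 2-kernel, and every rational function has one that is a finite state transducer.*

The proof occupies the next three sections. We show that finitely many families of pumped paths account for all of the behaviour of $G$, and then that each family can be replaced by $r+1$ of its members.

## 3 Types

Fix $G$ and the $r$-valued transduction $T$ that it generates. We use the decomposition theorem of Filiot et al. [14, Theorem 1.2]: *every $r$-valued copyless streaming string transducer is equivalent to a union of $r$ deterministic ones.*

Their machines read one letter at each step. To put $G$ in this form, we split rules that read longer strings and eliminate those that read nothing. The elimination is possible because, in a finite-valued transducer, a useful cycle that reads nothing cannot contribute output letters.

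Thus $T=h_1\cup\dots\cup h_r$, where each $h_j$ is a partial function computed by a deterministic machine reading from right to left. Such a machine has an initial state $s_0$. For each letter $a$ and state $s$ it has a next state $a\cdot s$ and an operation $\sigma(a,s)$. These extend to strings by
$$(ww')\cdot s=w\cdot(w'\cdot s),\qquad \sigma(ww',s)=\sigma(w,w'\cdot s)\,\sigma(w',s).\tag{1}$$
Some states $s$ have an output string $o_s$, in which each variable occurs at most once, and
$$h_j(w)=o_{w\cdot s_0}\,\sigma(w,s_0)\,\boldsymbol\lambda .$$
We have added a sink state, so that transitions are total, and a register for discarded strings, so that updates use each variable exactly once. The dimensions of these machines need not be $d$.

Let $\Theta$ be the set of **R** rules of $G$, regarded as an alphabet. For $\theta\in\Theta^*$, let $w_\theta$ be the concatenation of its input strings and $\sigma_\theta$ the product of its operations. We call $\theta$ a *path* if the states of consecutive rules match.

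Let $N$ be the disjoint union of the state sets of the $r$ machines, with one extra state $\star$ that stands for $G$. Put
$$\theta\cdot s=w_\theta\cdot s,\quad \sigma(\theta,s)=\sigma(w_\theta,s)\quad(s\neq\star),\qquad\theta\cdot\star=\star,\quad\sigma(\theta,\star)=\sigma_\theta .$$

The *flow* of an operation is the map that sends $i$ to the index of the component containing $z_i$. The *type* of $\theta\in\Theta^+$ records:

- whether $\theta$ is a path, and if so its first and last states;
- for every $s\in N$, the state $\theta\cdot s$ and the flow of $\sigma(\theta,s)$.

By (1), the type of $\theta\theta'$ is determined by the types of $\theta$ and $\theta'$. The types therefore form a finite semigroup.

### 3.1 Matrices

Types forget the output strings. We retain these by a standard encoding. Number the letters of $\Delta$ from 1, and let
$$\langle v\rangle=\begin{pmatrix}(|\Delta|+1)^{|v|}&0\\ \mathrm{num}(v)&1\end{pmatrix},$$
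where $\mathrm{num}(v)$ is $v$ read in base $|\Delta|+1$. This is an injective morphism from $\Delta^*$ to the invertible elements of $M$, the space of rational $2\times2$ matrices. We encode a tuple by the tensor product of the codes of its components.

An operation $\sigma$ uses each variable once, so the tensor product of its components, evaluated on matrices, is multilinear. It therefore induces a linear map $\langle\sigma\rangle$ on the appropriate tensor power of $M$, and
$$\langle\sigma\rangle\langle\mathbf y\rangle=\langle\sigma\mathbf y\rangle,\qquad\langle\sigma\tau\rangle=\langle\sigma\rangle\langle\tau\rangle .$$
The components of $\sigma$ that contain a variable range independently over all of $M$, and the others are constant non-zero matrices. Hence $\langle\sigma\rangle$ has rank $4^i$, where $i$ is the size of the image of the flow.

Similarly, if a string $o$ contains each variable at most once, then $\langle o\,\mathbf y\rangle$ is a linear function of $\langle\mathbf y\rangle$. For each omitted variable we multiply by the lower right entry of its matrix, which is 1.

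For $s\in N$, let $W_s$ be the tensor power of $M$ given by the dimension of the machine of $s$, and put $W=\bigoplus_sW_s$. Let $\mu(\theta)$ be the endomorphism of $W$ that maps each $W_s$ into $W_{\theta\cdot s}$ by $\langle\sigma(\theta,s)\rangle$. By (1), $\mu(\theta\theta')=\mu(\theta)\mu(\theta')$.

**Lemma 2.** *Let $e$ be an idempotent type. All the maps $\mu(\theta\theta')$, with $\theta$ and $\theta'$ of type $e$, have the same rank.*

*Proof.* The map $s\mapsto\theta\cdot s$ depends only on $e$ and is idempotent. So its image $N_e$ is its set of fixed points, and $\mu(\theta')$ maps $W$ into $\bigoplus_{s\in N_e}W_s$. Therefore
$$\bigoplus_{s\in N_e}\operatorname{im}\langle\sigma(\theta\theta',s)\rangle\;\subseteq\;\operatorname{im}\mu(\theta\theta')\;\subseteq\;\bigoplus_{s\in N_e}\operatorname{im}\langle\sigma(\theta,s)\rangle .$$
The flows of $\sigma(\theta\theta',s)$ and $\sigma(\theta,s)$ are both the one recorded in $e$. The outer spaces thus have the same dimension, which depends only on $e$. ∎

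We can now relate residuals to linear spans. Let $\iota$ be an initial rule $S\to(u,c)\,q$ of $G$. A path $\theta$ from $q$, possibly empty, produces the context $\iota\theta=(uw_\theta,\,c\,\sigma_\theta)$. For a non-empty set $X$ of such paths, define
$$\mathbf D_j(\iota,X)=\{(x,\mathbf y)\mid h_j(uw_\theta x)=c\,\sigma_\theta\,\mathbf y\ \text{ for all }\theta\in X\}.$$

**Lemma 3.** *Let $X$ and $Y$ be non-empty sets of non-empty paths from $q$, all of one type. If $\operatorname{span}\mu(X)\subseteq\operatorname{span}\mu(Y)$, then $\mathbf D_j(\iota,Y)\subseteq\mathbf D_j(\iota,X)$ for each $j$.*

*Proof.* Take $(x,\mathbf y)\in\mathbf D_j(\iota,Y)$, and put $s=x\cdot s_0$ in the machine for $h_j$. The state $s'=\theta\cdot s$ is the same for all $\theta\in X\cup Y$. As $Y$ is non-empty, $u\cdot s'$ has an output string $o$. So for all these $\theta$,
$$h_j(uw_\theta x)=o\;\sigma(u,s')\,\sigma(\theta,s)\,\sigma(x,s_0)\,\boldsymbol\lambda .$$
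It follows that $\langle h_j(uw_\theta x)\rangle-\langle c\,\sigma_\theta\mathbf y\rangle$ is a fixed linear function of $\mu(\theta)$. This function vanishes on $\mu(Y)$, and hence on $\mu(X)$. The result follows because the encoding is injective. ∎

## 4 Patterns

A *pattern* is a finite sequence of items. Each item is either a letter of $\Theta$ or a *loop* $[\ell]$, where $\ell\in\Theta^+$ has idempotent type. If $\pi$ has $n$ loops and $\nu\in\mathbb N^n$, the *instance* $\pi(\nu)$ is obtained by replacing the $i$th loop $[\ell_i]$ with $\ell_i^{\nu_i+2}$. A word over $\Theta$ is a pattern with no loops.

All instances of a non-empty pattern have the same type, which we call its type. We write $\operatorname{span}(\pi)$ for the linear span of their images under $\mu$.

Small exponents can be ignored. For a loop $[\ell]$, the maps $\mu(\ell)^2$ and $\mu(\ell)^3$ have the same rank by Lemma 2. So 0 is at most a double root of the minimal polynomial of $\mu(\ell)$, and every power from the second onwards is a linear combination of higher powers. Applying this to each loop gives, for every $L$,
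$$\operatorname{span}(\pi)=\operatorname{span}\{\mu(\pi(\nu))\mid \nu_1,\dots,\nu_n\ge L\}.\tag{2}$$

We say that $\pi'$ *covers* $\pi$ if they have the same type and $\operatorname{span}(\pi)\subseteq\operatorname{span}(\pi')$. This relation is transitive and compatible with concatenation.

We want to cover all patterns by finitely many. Covering a matrix semigroup by finitely many subspaces is the idea behind the linear hull of Bell and Smertnig [15]. Semigroups of constant rank are analysed there and in [16], and factorisation trees are used for related closure problems in [17]. What we need in addition is that each subspace be spanned by a single pattern with idempotent loops.

**Lemma 4.** *For each idempotent type $e$ there is a pattern $\omega_e$ of type $e$ with the following property. If $\gamma$ has type $e$, and each of $\alpha,\beta$ is a product of two words of type $e$, then $\alpha\,\omega_e\,\beta$ covers $\alpha\gamma\beta$.*

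*Proof.* Let $\mathcal S$ be the set of maps in Lemma 2. It is a semigroup whose elements all have the same rank. Fix $Z\in\mathcal S$. Since $Z$ and $Z^2$ have equal rank, $W=\operatorname{im}Z\oplus\ker Z$. Let $P$ be the corresponding projection onto $\operatorname{im}Z$, and write $\hat A=PAP$.

All inverses below are taken in the algebra $P\operatorname{End}(W)P$, whose identity is $P$. In this algebra $Z$ is invertible. So is $\hat A$ for each $A\in\mathcal S$, because $Z\hat AZ=ZAZ$ has the rank of $Z$. If $Y$ is invertible, then its minimal polynomial shows that every integer power of $Y$, including $P$, is a linear combination of $Y^2,Y^3,\dots$.

Let $\mathcal A=\operatorname{span}(Z\mathcal SZ)$. This space is closed under products, and therefore contains the inverses of its invertible elements. It contains $Z^3$ and $Z^4$, and hence $Z^{-1}$. So it contains $\hat A=Z^{-1}(ZAZ)Z^{-1}$ for every $A\in\mathcal S$.

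Choose a basis of $\mathcal A$ from $Z\mathcal SZ$. It has the form $\mu(\ell_1),\dots,\mu(\ell_n)$, with each $\ell_i$ of type $e$. Put $\omega_e=[\ell_1]\cdots[\ell_n]$. The span of $[\ell_i]$ contains both $P$ and $\mu(\ell_i)$. Taking $P$ in all loops but one, we see that $\mathcal A\subseteq\operatorname{span}(\omega_e)$.

For $A\in\mathcal S$ we have $A=A\hat A^{-1}A$. Indeed, the two sides agree on $\operatorname{im}Z$ and on $\ker A$. These subspaces have complementary dimensions, and they meet only in 0 because $\hat A$ is invertible.

Now let $A=\mu(\alpha)$, $B=\mu(\beta)$ and $C=A\mu(\gamma)B$. All three lie in $\mathcal S$, and
$$C=A\hat A^{-1}A\,\mu(\gamma)\,B\hat B^{-1}B=A\,(\hat A^{-1}\hat C\hat B^{-1})\,B .$$
The middle factor is in $\mathcal A$, so $C\in\operatorname{span}(\alpha\,\omega_e\,\beta)$. ∎

**Lemma 5.** *There is a finite set $K$ of patterns such that every non-empty pattern is covered by a member of $K$.*

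*Proof.* We use Simon's factorisation forest theorem [18]. For every finite semigroup there is a number $b$ such that every non-empty sequence of its elements is the sequence of leaves of a tree of height at most $b$ of the following kind. Each inner node is labelled by the product of its children, and a node with more than two children has all of them labelled by the same idempotent. We take $b$ for the semigroup of types.

Let $K_0=\Theta$. Let $K_{i+1}$ consist of

- the concatenations of between one and four members of $K_i$;
- the patterns $\kappa_1\kappa_2\,\omega_e\,\kappa_3\kappa_4$, where $\kappa_1,\dots,\kappa_4\in K_i$ all have the idempotent type $e$.

These sets are finite and increasing.

Suppose that $\xi_1,\dots,\xi_m$ are patterns, each covered by a member of $K_i$. If $m\le4$, their concatenation is covered by a member of $K_{i+1}$. The same holds if $m\ge5$ and they have a common idempotent type $e$. In that case Lemma 4, applied to each instance, shows that $\xi_1\xi_2\,\omega_e\,\xi_{m-1}\xi_m$ covers $\xi_1\cdots\xi_m$.

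By induction on a factorisation tree, every word of $\Theta^+$ is therefore covered by a member of $K_b$. Next consider a loop $[\ell]$ of type $e$. By (2) its span is generated by the powers $\mu(\ell)^m$ with $m\ge5$. So it is covered by $\ell\ell\,\omega_e\,\ell\ell$, and hence by a member of $K_{b+1}$.

Finally, given any non-empty pattern, take a factorisation tree for the sequence of types of its items. The leaves are covered by members of $K_{b+1}$, so the root is covered by a member of $K=K_{2b+1}$. ∎

## 5 Triangulation

A pattern usually has infinitely many instances, and we must make do with $r+1$ of them. This is a question about word equations. Given a finite set $F\subseteq\Delta^+$, an *$(F,m)$-expression* in the parameters $\nu\in\mathbb N^n$ has the form
$$U(\nu)=v_0\,t_1^{\nu_{i_1}}\,v_1\cdots t_l^{\nu_{i_l}}\,v_l,$$
where $l\le m$, each $t_j\in F$, and the $v_j$ are arbitrary strings.

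For one parameter, Saarela [19] shows that two expressions, each containing a power, agree everywhere once they agree at as many values as they have powers in total. In our setting that number grows with the transducer. However, we know $F$ and may choose the values, and then two are enough. The choice must not depend on the $v_j$, since these will come from an arbitrary continuation of the input.

**Lemma 6.** *Let $L\geq1$ be a common multiple of the lengths of the words in $F$, and let $B=mL+1$. For $i\in\mathbb N$ put*
$$\nu^{(i)}=(L,\dots,L)+i\,(1,B,\dots,B^{n-1}).$$
*If two $(F,m)$-expressions agree at $\nu^{(i)}$ and $\nu^{(i')}$ for some $i\neq i'$, then they agree whenever $\nu_1,\dots,\nu_n\ge L$.*

*Proof.* Let $0$ be a new symbol. For a string $v$, form $\bar v$ by writing $0$ at every position $j>L$ where $v$ has the same letter as at position $j-L$, and keeping the other letters. We can recover $v$ from $\bar v$ from left to right, so this coding is injective.

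Consider a string $v\,t^j\,v'$ with $t\in F$ and $j\ge L$, and increase $j$ by one. The new letters are all coded as $0$, because $|t|$ divides $L$. The last $L$ letters before $v'$ are unchanged, so the code of $v'$ is unchanged. The only effect on the code is to insert $|t|$ zeros at the end of the power.

Consequently, when all $\nu_j\ge L$,
$$\overline{U(\nu)}=0^{g_0(\nu)}\,a_1\,0^{g_1(\nu)}\cdots a_h\,0^{g_h(\nu)},$$
where the letters $a_1,\dots,a_h\in\Delta$ do not depend on $\nu$. Each $g_j$ is an affine function, in which the coefficient of each parameter is an integer between $0$ and $mL$.

Suppose that two expressions agree at $\nu^{(i)}$ and $\nu^{(i')}$. They then have the same letters $a_1,\dots,a_h$, and corresponding functions $g_j,g'_j$ agree at both points. Subtracting, we find that their linear parts agree at $(1,B,\dots,B^{n-1})$. By the uniqueness of expansions in base $B$, the linear parts are equal. The constant terms are then equal too, so the two codes coincide throughout the stated range. ∎

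We call a pattern $\pi$ an *$\iota$-pattern* if its instances are paths from the state of the initial rule $\iota$. This includes the empty pattern. We write $\mathbf D_j(\iota,\pi)$ for $\mathbf D_j$ of its set of instances.

**Lemma 7.** *For every $\iota$-pattern $\pi$ there is a set $p(\iota,\pi)$ of at most $r+1$ contexts, each of the form $\iota\,\pi(\nu)$, such that*
$$\mathbf D(p(\iota,\pi))=\bigcup_{j=1}^r\mathbf D_j(\iota,\pi).$$

*Proof.* If $\pi$ has no loops, we take its one instance, and the claim follows from $T=\bigcup_jh_j$. So suppose it has $n\ge1$ loops. We first recall the usual pumping calculation (compare [14, Lemma 2.5]).

Let $[\ell]$ be a loop of $\pi$ and let $s\in N$. Put $s'=\ell\cdot s$ and $\tau=\sigma(\ell,s')$. As $\ell$ has idempotent type, $\ell\cdot s'=s'$, the flow $\varphi$ of $\tau$ is idempotent, and
$$\sigma(\ell^{\,j+2},s)=\tau^{j+1}\,\sigma(\ell,s).$$
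If $i\notin\operatorname{im}\varphi$, then $\tau_i$ contains no variable. If $i\in\operatorname{im}\varphi$, then $\tau_i=\alpha_iz_i\beta_i$, and the variables of $\alpha_i$ and $\beta_i$ have indices outside $\operatorname{im}\varphi$. So $t_i=\alpha_i\tau$ and $t'_i=\beta_i\tau$ lie in $\Delta^*$. By induction on $j$, the $i$th component of $\tau^{j+1}$ is $\tau_i$ in the first case, and $(t_i)^j\,\tau_i\,(t_i')^j$ in the second.

Let $F$ be the set of all the non-empty words $t_i,t_i'$ that arise from the loops of $\pi$ and the states of $N$. Let $m$ be $2n$ times the largest dimension of any of the machines, including $G$. Substitution never duplicates a string. So for every $(x,\mathbf y)$ and every $j$, both
$$c\,\sigma_{\pi(\nu)}\,\mathbf y\qquad\text{and}\qquad h_j(u\,w_{\pi(\nu)}\,x)\tag{3}$$
are $(F,m)$-expressions, unless the second is undefined. Since all instances have the same type, it is then undefined for every $\nu$. Neither $F$ nor $m$ depends on $(x,\mathbf y)$.

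Using the points of Lemma 6, let
$$p(\iota,\pi)=\{\iota\,\pi(\nu^{(i)})\mid 0\le i\le r\}.$$
Each $\mathbf D_j(\iota,\pi)$ is contained in $\mathbf D(p(\iota,\pi))$, because $h_j\subseteq T$.

Conversely, let $(x,\mathbf y)\in\mathbf D(p(\iota,\pi))$. At each of the $r+1$ points, the two strings in (3) are equal for some $j$. There are only $r$ values of $j$, so one of them serves for two points. By Lemma 6, for this $j$ the strings are equal whenever all coordinates of $\nu$ are at least $L$. By (2) and Lemma 3 they are equal for all $\nu$. Thus $(x,\mathbf y)\in\mathbf D_j(\iota,\pi)$. ∎

*Proof of Theorem 1.* We take as states the sets $p(\iota,\pi)$, where $\iota$ is an initial rule of $G$ and $\pi$ is an $\iota$-pattern that is either empty or in $K$. There are finitely many. Write $q(\iota,\pi)$ for the state of $G$ in which the instances of $\pi$ end. The rules are as follows.

- **I** $\;S\to(u,c)\,p(\iota,\lambda)$, where $(u,c)$ is the label of $\iota$.
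- **R** $\;p(\iota,\pi)\to(w,\sigma)\,p(\iota,\pi')$, whenever $\theta\in\Theta$ leaves $q(\iota,\pi)$ with label $(w,\sigma)$, and $\pi'\in K$ covers $\pi\theta$.
- **L** $\;p(\iota,\pi)\to(x,\mathbf y)$, whenever $q(\iota,\pi)\to(x,\mathbf y)$ is a rule of $G$.

The **I** rules are valid because $p(\iota,\lambda)=\{(u,c)\}$. The **L** rules are valid because every context in $p(\iota,\pi)$ is produced by a partial derivation of $G$ that ends in $q(\iota,\pi)$.

For an **R** rule, let $(x,\mathbf y)\in\mathbf D(p(\iota,\pi'))$. By Lemma 7 it lies in some $\mathbf D_j(\iota,\pi')$, and so by Lemma 3 it lies in $\mathbf D_j(\iota,\pi\theta)$. This says that
$$(wx,\sigma\mathbf y)\in\mathbf D_j(\iota,\pi)\subseteq\mathbf D(p(\iota,\pi)).$$
All rules are therefore valid, and by Lemma 1 the new transducer generates a subset of $T$.

Conversely, take a derivation of $G$ starting with $\iota$. We follow it from $p(\iota,\lambda)$, keeping $q(\iota,\pi)$ equal to the current state of $G$. At each **R** rule $\theta$, Lemma 5 supplies a pattern $\pi'\in K$ that covers $\pi\theta$. Having the same type, it is an $\iota$-pattern that ends in the right state. We obtain a derivation with the same labels, so all of $T$ is generated. ∎

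## 6 Lower bounds

We now generalise Example 1. Let $\Sigma=\{a,\#\}$ and $\Delta=\{b\}$, and view an input as a sequence of possibly empty blocks of $a$'s separated by $\#$.

The transduction $T_r$ outputs $b^n$, where $n$ is the length of any one of the last $r$ blocks, or of any block if there are fewer than $r$. The transduction $T_\infty$ chooses any block other than the first, unless there is only one block, in which case it chooses that. All of these are rational, and $T_r$ is $r$-valued.

**Theorem 2.** *$T_r$ has no $r$-kernel in any dimension. $T_\infty$ has no $k$-kernel for any $k$ in any dimension.*

*Proof.* Suppose that $T_r$ has an $r$-kernel. Let $m$ bound the number of $b$'s in each template occurring in a state, and in each tuple occurring in an **L** rule.

Take a derivation of $(a^{2m+1},b^{2m+1})$. Let $p$ be its last state, and $(a^i,c)$ the context produced on reaching it. Then $c$ contains more than $m$ letters $b$, and $\mathbf D(p)\subseteq\mathbf D(a^i,c)$ by Lemma 1.

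List the contexts of $p$ as $(u_1,c_1),\dots,(u_r,c_r)$, with repetitions if necessary. Let $n_j\le m$ be the number of $b$'s in $c_j$, and put
$$x=\#a^{n_1}\#a^{n_2}\cdots\#a^{n_r}.$$
Then $(u_jx,b^{n_j})\in T_r$ for every $j$, so $(x,\boldsymbol\lambda)\in\mathbf D(p)$. Hence $(a^ix,c\boldsymbol\lambda)\in T_r$. But every output of $a^ix$ has length at most $m$, which is a contradiction.

The same argument applies to $T_\infty$, with $k$ in place of $r$. ∎

So Theorem 1 is sharp for every $r$, and its assumption of finitely many values cannot be dropped. Since $T_1$ is the total rational function of Example 1, the conjecture of [1] is false. Neither subset rules nor a higher dimension will rescue it.

## 7 Single contexts

One might still hope for an effective description of the rational functions that have a finite kernel in the original sense. We show that there is none.

In [1, Section 10], a primitive element is a pair $(u,v)$, which denotes $\{(x,y)\mid(ux,vy)\in T\}$. A finite set $Q$ of pairs is a kernel if the following rules over $Q$ generate $T$.

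- **I** $\;S\to[[(\lambda,\lambda)]]$.
- **R** $\;[[(u,v)]]\to(u',v')\,[[(uu',vv')]]$.
- **L0** $\;[[(u,v)]]\to(\lambda,\lambda)$, if $(u,v)\in T$.
- **E** $\;[[p]]\to[[q]]$, if $p$ and $q$ have the same residual.

**Theorem 3.** *It is undecidable whether a total rational function, given by a transducer, has a finite kernel in this sense. Among the functions that have one, the size of the smallest kernel is not bounded by any computable function of the size of the transducer.*

*Proof.* The infinite Post correspondence problem asks, for non-erasing morphisms $g,h:A^*\to\Delta^*$, whether they agree on some infinite word. It is undecidable [20].

Let $\Sigma=A\cup\{\#\}$, and put $g(\#)=h(\#)=\lambda$. Call $w$ even or odd according to its number of $\#$'s. Define $f(w)=g(w)$ for even $w$, and $f(w)=h(w)$ for odd $w$. This is a total rational function.

If one of $g(w),h(w)$ is a prefix of the other, let $\delta(w)$ be the pair that remains when their longest common prefix is deleted. Otherwise let $\delta(w)=\bot$. We can compute $\delta(wa)$ from $\delta(w)$ and $a$. We claim that $f$ has a finite kernel exactly when $\delta$ takes finitely many values.

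Suppose that $Q$ is a kernel. The rules **I**, **R** and **E** ensure that the current symbol always has the same residual as the pair generated so far. So every element of $f$ has the same residual as some member of $Q$.

Every value of $\delta$ is attained at some $w\in A^*$. If $\delta(w)=(\lambda,v)$, then the residual of $(w,g(w))\in f$ contains $(\#,v)$. If $\delta(w)=(v,\lambda)$, then the residual of $(w\#,h(w))\in f$ contains $(\#,v)$. A residual contains at most one pair with input $\#$. Hence $\delta$ takes at most $2|Q|+1$ values.

Conversely, suppose that $\delta$ takes finitely many values. The residual of $(w,g(w))$ consists of

- the pairs $(x,g(x))$ with $wx$ even;
- the pairs $(x,y)$ with $wx$ odd and $h(w)h(x)=g(w)y$.

It depends only on $\delta(w)$ and the parity of $w$. The same is true of the residual of $(w,h(w))$. Choose $n$ so that, in each of these two families, every residual is attained with $|w|\le n$. Let $Q$ consist of the pairs of both families with $|w|\le n+1$.

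By alternating **R** and **E** rules, we can generate any $(w,g(w))$ one input letter at a time, and arrive at a symbol with the same residual. If $w$ is even, an **L0** rule completes the derivation. Odd $w$ are treated in the same way with $h$. This proves the claim.

The set $C=\{w\in A^*\mid\delta(w)\ne\bot\}$ is closed under prefixes. By König's lemma, the instance has an infinite solution exactly when $C$ is infinite. Suppose that we could decide whether $f$ has a finite kernel. If it has none, then $\delta$ takes infinitely many values, so $C$ is infinite. If it has one, then we can construct a finite automaton for $C$ whose states are the values of $\delta$, and test whether $C$ is infinite. This would decide the correspondence problem.

Finally, a computable bound $m$ on the size of a smallest kernel would let us decide whether there is one. We would generate values of $\delta$ until either no new ones appeared or there were more than $2m+1$. ∎

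## 8 Learning algorithm

We now put pairs of contexts into the meta-algorithm of [1]. The target is a total function $f$, and the learner sees a sequence of elements of $f$ in which every element eventually occurs. We fix the dimension $d$.

The learner keeps the set $E$ of examples seen, and a subset $E_0$ from which it builds *candidate* rules. These are all the rules of dimension $d$, over states with at most two contexts, that satisfy the following conditions, both in the label and in the states.

- Every input string is a substring of an input in $E_0$.
- Every maximal variable-free piece of a template or tuple is a substring of an output in $E_0$.

As in [1], functionality supplies the negative evidence. Say that $E$ *excludes* $(w,v)$ if it contains some $(w,v')$ with $v'\neq v$. Let $\mathbf D_E(q)$ be defined like $\mathbf D(q)$, with $E$ in place of the target. Rules are *refuted* as follows.

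- **I** $\;S\to(u,c)\,q$, if $E$ excludes $(ux,c\mathbf y)$ for some $(x,\mathbf y)\in\mathbf D_E(q)$.
- **R** $\;p\to(w,\sigma)\,q$, if $E$ excludes $(uwx,c\sigma\mathbf y)$ for some $(u,c)\in p$ and $(x,\mathbf y)\in\mathbf D_E(q)$.
- **L** $\;p\to(x,\mathbf y)$, if $E$ excludes $(ux,c\mathbf y)$ for some $(u,c)\in p$.

The procedure **Make**$(E_0,E)$ returns the candidates that are not refuted.

```
1  E ← ∅;  E0 ← ∅;  H ← the transducer with no rules
2  for each example (w, v) do
3      E ← E ∪ {(w, v)}
4      if H fails to generate some element of E then E0 ← E
5      H ← Make(E0, E);  output H
```
**Algorithm 1:** Learning a total function with pairs of contexts.

**Theorem 4.** *For each fixed $d$, Algorithm 1 identifies in the limit every total function generated by a transducer of dimension $d$. Each update takes time polynomial in the total length of the examples seen.*

*Proof.* A valid rule is never refuted, because $\mathbf D_E(q)\subseteq\mathbf D(q)$ and $f$ is a function. An invalid rule is refuted once at most three particular examples have appeared. At most two place a witness in $\mathbf D_E(q)$. One more gives the true output on the offending input, and it exists because $f$ is total.

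By Theorem 1, $f$ has a 2-kernel of dimension $d$. Remove its useless states and rules. Each remaining rule is used in the derivation of some example, and the strings of its label occur in that example, since no variable is deleted. Each remaining state $p$ has $\mathbf D(p)\neq\emptyset$, so each of its contexts also occurs in an example. Hence there is a finite set $E_*\subseteq f$ such that all the rules of the kernel are candidates whenever $E_*\subseteq E_0$.

Once $E_*\subseteq E$, the assignment in line 4 is executed at most once more, because afterwards $H$ always generates all of $f$. So the set of candidates is eventually fixed, and $H$ converges to the set of valid candidates. By Lemma 1 this limit generates a subset of $f$. If it missed an element, the assignment would be executed at every sufficiently late step, which is impossible. The limit therefore generates exactly $f$.

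For fixed $d$, a candidate rule or an element of $\mathbf D_E(q)$ is specified by a bounded number of substrings of the data and a bounded amount of further information. So **Make** takes polynomial time. To test whether $H$ generates $(w,v)$, we compute the derivable triples consisting of a state, a suffix of $w$ and a $d$-tuple of substrings of $v$. There are polynomially many of these. ∎

Taking $d=1$ gives all total rational functions, and every total regular function is obtained for some $d$.

## 9 Discussion

Table 1 collects the results. For finite-valued transducers the number of contexts need not be stipulated, since it can be read off from the number of outputs.

| Class of targets | Contexts per state, in the worst case | Source |
|---|---|---|
| Subsequential functions | 1 | [1] |
| Rational functions | 2 | Theorems 1, 2 |
| Regular functions | 2 | Theorems 1, 2 |
| $r$-valued rational or regular transductions | $r+1$ | Theorems 1, 2 |
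| All rational transductions | no finite number suffices | Theorem 2 |

**Table 1.** The number of contexts needed to name a state.

These are results about what the representations can express. Identification in the limit alone could be achieved by enumeration; the content of Theorem 4 is that it can be achieved by testing each rule separately, with refutations of at most three examples. We have not proved a polynomial bound on the size of a 2-kernel or on the data needed for convergence. For rational functions, the algorithm of [8] has a stronger guarantee of that kind, measured against its own normal form.

Two questions remain open. The first is how large a 2-kernel must be, compared with the smallest transducer for the same function. The second is whether the existence of a 1-kernel is decidable for rational functions when subset rules are allowed, since the proof of Theorem 3 depends on rules that assert equality of residuals.
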